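\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathrm P}
\newcommand{\Pf}{P_{\mathrm{fail}}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb A}
\newcommand{\B}{\mb B}
\newcommand{\X}{\mb X}
\newcommand{\U}{\mb U}
\newcommand{\V}{\mb V}
\newcommand{\Z}{\mb Z}
\newcommand{\M}{\mb M}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\bS}{{\bar{\mathcal S}}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Failure Exponent of Joint Sparse Recovery\\ with Different Measurement Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\ell_2/\ell_1$-minimization for $d$ vectors that have a common support, carry independent sub-Gaussian coefficients, and are observed through fixed, possibly different, $m\times n$ matrices. Heckel and B\"olcskei gave a bound on the failure probability that decays exponentially in $d$. We show that the exponent is at least of order $d/L^2$, where $L$ is an $\ell_2/\ell_1$ null space constant. This is never of smaller order than the earlier exponent, and it can be larger by a factor of order $m$. We also weaken the condition on the matrices to one that is sharp for large $d$. For typical Gaussian matrices and sparsity proportional to $m$, the exponent grows from order $d$ to order $dm/\log(en/m)$, and the number of vectors required drops from order $\log n$ to order $\log(en/m)$. For Gaussian coefficients and large $n/m$, we prove that both orders are exact. Skewed coefficients require one further condition on $d$, without which the earlier theorem is false.
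\end{abstract}

\section{Introduction}

In the multiple measurement vector (MMV) problem, several sparse vectors with a common support $\cS$ are observed through one matrix. Heckel and B\"olcskei \cite{HB} studied the generalized MMV (GMMV) problem, in which each vector has its own matrix:
\begin{equation}
\mb y^{(i)}=\A^{(i)}\mb x^{(i)},\qquad i=0,\dots,d-1. \label{eq:model}
\end{equation}
Additional vectors need not help in the worst case, but they do help when the nonzero coefficients are random. For the MMV problem with Gaussian coefficients, the failure probability was shown to decay exponentially in $d$ by Gribonval et al.\ \cite{GRSV} for greedy methods, and by Eldar and Rauhut \cite{ER} for $\ell_2/\ell_1$-minimization. The main theorem of \cite{HB} extends the latter statement to \eqref{eq:model} and to sub-Gaussian coefficients.

The guarantees in \cite{ER,HB} are tied to the least-squares dual certificate, which breaks down as soon as it violates one constraint. The convex program itself may survive many such violations. This leaves open how small its failure probability really is.

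\paragraph*{Contributions}
We bound the failure probability, for deterministic matrices, by $5\exp(-c\eps^2d/L^2)$. Here $\eps$ is the margin in the recovery condition and $L$ is a null space constant (Theorem \ref{thm:main}). For well-conditioned matrices, $d/L^2$ is within a logarithmic factor of the total number $dm$ of scalar measurements. A lower bound shows that the order of this exponent cannot be improved in general (Theorem \ref{thm:lower}). Our recovery condition is weaker than that of \cite{HB}, and beyond it the probability of \emph{success} obeys a bound of the same form (Theorem \ref{thm:threshold}). We evaluate these results for Gaussian matrices (Theorem \ref{thm:gauss}), and we correct \cite[Th.~1]{HB} for skewed distributions (Proposition \ref{prop:skew}).

The proofs apply concentration of measure to a seminorm that decides recovery. To bound its mean, we allow a certificate to violate some constraints and absorb the violations using the $\ell_2/\ell_1$ ratio on the null spaces. This ratio is a classical tool \cite{KT}, and inexact certificates have been used in, e.g., \cite{CP,Chen}. Concentration of convex functions of independent sub-Gaussian variables loses a logarithmic factor in general \cite{HT}. We avoid that loss with an entropy coupling in the manner of Marton \cite{Marton}; see \cite{Hu} for related couplings. The weighted Euclidean representation of the mixed norm, which we use for the threshold, is also well known \cite{SPP,HC}.

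\paragraph*{Notation}
The columns of a matrix $\V$ with $d$ columns are $\mb v^{(i)}$ and its rows are $\mb v_l$. We write $\V_\cS$ for the rows indexed by $\cS$, and $\|\V\|_{2,1}=\sum_l\|\mb v_l\|_2$. For a measurement matrix, $\mb a_l^{(i)}$ is the $l$th column and $\A^{(i)}_\cS$ collects the columns indexed by $\cS$. The complement of $\cS$ in $\{0,\dots,n-1\}$ is $\bS$, and $s=|\cS|$, $q=n-s$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_{2\to2}$, the pseudo-inverse is marked by $\dagger$, and $t_+=\max\{t,0\}$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the sub-Gaussian parameter $\rho$.

\section{Problem formulation}

Fix $\cS$ and $\A^{(0)},\dots,\A^{(d-1)}\in\R^{m\times n}$, with $1\le s\le m<n$, such that every $\A^{(i)}_\cS$ has full column rank. Let $\X=[\mb x^{(0)}\cdots\mb x^{(d-1)}]$ satisfy $\X_\bS=\mb 0$. As in \cite{HB}, the decoder is
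\[
(\mathrm{LOPT})\qquad \text{minimize } \|\tilde\X\|_{2,1}\quad\text{subject to } \A^{(i)}\tilde{\mb x}^{(i)}=\mb y^{(i)},\quad i=0,\dots,d-1 .
\]
Throughout, the entries of $\X_\cS$ are independent, have mean zero and variance one, and are $\rho$-sub-Gaussian, meaning that $\E e^{tx}\le e^{\rho t^2}$ for all real $t$. They need not be identically distributed. The model is \emph{symmetric} if each entry has a symmetric distribution. We write $\Pf$ for the probability, over $\X$ alone, that $\X$ is not the unique solution of LOPT.

Two pairs of parameters describe the matrices. Let $\B=(\B^{(i)})_i$ be a family of left inverses, so that $\B^{(i)}\A_\cS^{(i)}=\mb I$, and put $\mb b_l^{(i)}=\B^{(i)}\mb a_l^{(i)}$. Define
\[
\alpha(\B)=\max_{l\in\bS}\Big(\frac1d\sum_{i}\|\mb b_l^{(i)}\|_2^2\Big)^{1/2},\qquad
\gamma(\B)=\max_{l\in\bS,\,i}\|\mb b_l^{(i)}\|_2 .
\]
The number $\alpha_*=\inf_\B\alpha(\B)$ is the value of a second-order cone program.

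\begin{definition}
The null space constants of the matrices on $\cS$ are
\[
L=\max\frac{\|\mb v_\cS\|_2}{\|\mb v_\bS\|_1},\qquad
\kappa=\max\frac{\|\mb v_\bS\|_2}{\|\mb v_\bS\|_1},
\]
where the maxima run over all $i$ and all nonzero $\mb v\in\ker\A^{(i)}$.
\end{definition}

Every $\mb v\in\ker\A^{(i)}$ satisfies
\begin{equation}
\mb v_\cS=-\sum_{l\in\bS}v_l\,\mb b_l^{(i)} .\label{eq:ker}
\end{equation}
Hence $L\le\gamma(\B)$ for every $\B$. Also $q^{-1/2}\le\kappa\le1$. If $L=0$, then LOPT always succeeds, so we assume $L>0$.

\section{Review of probabilistic recovery results}

Let $\alpha<1$ and $\gamma$ be upper bounds on $\alpha(\B)$ and $\gamma(\B)$ for the choice $\B^{(i)}=(\A_\cS^{(i)})^\dagger$. For identical matrices and Gaussian coefficients, \cite[Th.~4.4]{ER} gives
\begin{equation}
\Pf\le n\exp\Big(-\frac d2\big(\alpha^{-2}-\log\alpha^{-2}-1\big)\Big).\label{eq:ER}
\end{equation}
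For different matrices and i.i.d.\ coefficients, \cite[Th.~1]{HB} states that
\begin{equation}
\Pf\le q\exp\Big(-d\,\frac{(\xi^2-\alpha^2)^2}{2^{11}e^2\rho^2\gamma^2\alpha^2}\Big)+s\exp\Big(-d\,\frac{(1-\xi^2)^2}{2^{11}e^2\rho^2}\Big)\label{eq:HB}
\end{equation}
for $\xi\in(0,1)$ with $\max\{1-32e\rho,\alpha^2\}<\xi^2\le\alpha^2(1+32e\rho)$. The first exponent is at most $C(1-\alpha)^2d/\gamma^2$. When $\alpha$ and $\gamma$ are of constant order, both bounds have exponent of order $d$ and are vacuous unless $d$ is at least of order $\log n$.

Most later results use randomness in the matrices or in the support. They include support recovery by the group lasso with different Gaussian designs \cite{WLX}, uniform guarantees for random block diagonal matrices \cite{KBM}, and sample bounds for random Fourier measurements of several channels \cite{YTEX}. Thresholds and large deviations for block-sparse recovery with one dense Gaussian matrix are computed in \cite{St09,St16}, with the probability taken over that matrix. For $d=1$, Chen et al.\ \cite{Chen} recently proved that a class of deterministic matrices has the Gaussian phase transition, with probability tending to one over random supports and signs. For general fixed matrices and a fixed support, we know of no bound that improves the order of the exponents in \eqref{eq:ER} and \eqref{eq:HB}.

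\section{Main results}

We treat the exponent first, and then the threshold, Gaussian matrices, and skewed coefficients. The proofs are in Section \ref{sec:proofs}.

\subsection{The failure exponent}

\begin{theorem}\label{thm:main}
Let $0<\eps<1$, and let $\B$ be any family of left inverses with $\alpha:=\alpha(\B)\le1-\eps$. Put $\gamma=\gamma(\B)$. Suppose that
\begin{equation}
d\ge \frac{C}{\eps^2}\Big(\gamma^2\log(eq\kappa^2)+\log(e+sL^2)\Big)\label{eq:dcond}
\end{equation}
and that
\begin{equation}
\text{the model is symmetric}\quad\text{or}\quad d\ge CL\sqrt s/\eps .\label{eq:skew}
\end{equation}
Then
\begin{equation}
\Pf\le5\exp\Big(-c\,\frac{\eps^2d}{L^2}\Big).\label{eq:main}
\end{equation}
For standard Gaussian coefficients and every $d\ge2$, without assuming \eqref{eq:dcond},
\begin{equation}
\Pf\le\exp\bigg(-\frac{1}{2L^2}\Big(\sqrt{d-1}-\alpha\sqrt d-\sqrt2\,\gamma\big(1+\sqrt{\log(q\kappa^2)}\big)\Big)_+^2\bigg).\label{eq:explicit}
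\end{equation}
\end{theorem}

\paragraph*{Improvements over the earlier bounds}
Since $L\le\gamma$ and $\kappa\le1$, Theorem \ref{thm:main} contains \eqref{eq:HB} for symmetric models, up to the values of the constants. It goes further in three ways. The exponent involves $L$ in place of $\gamma$. The requirement on $d$ involves $\log(q\kappa^2)$ and $\log(sL^2)$ in place of $\log q$ and $\log s$. Finally, the pseudo-inverses may be replaced by any left inverses. The following conditions show how large the first two gains can be.

\begin{proposition}\label{prop:local}
Let $k\ge1$ be an integer and $0<\sigma_-\le\sigma_+$. Suppose that
$\sigma_-\|\mb z\|_2\le\|\A^{(i)}_{\cS\cup\cT}\mb z\|_2\le\sigma_+\|\mb z\|_2$
for all $i$, all $\cT\subseteq\bS$ with $|\cT|\le k$, and all $\mb z$. Then
\[
L^2\le\frac{\sigma_+^2/\sigma_-^2}{k},\qquad \kappa^2\le\frac{1+\sigma_+^2/\sigma_-^2}{k}.
\]
\end{proposition}

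Thus, if the support columns remain well conditioned after any $k$ further columns are added, the exponent is at least of order $kd$. The ratio $\sigma_+/\sigma_-$ need not be close to one, and $k$ may be much smaller than $s$.

\paragraph*{Optimality of the exponent}
No lower bound in terms of $L$ can hold for all matrices, since $\Pf=0$ under a worst-case recovery condition. One null vector that is spread out over $\cS$ is enough to give such a bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $K_0$ with the following property. Let $d\ge2$ and let the coefficients be standard Gaussian. If, for some $i$, a nonzero $\mb v\in\ker\A^{(i)}$ satisfies $\|\mb v_\bS\|_1\le1$ and $0<K_0\|\mb v_\cS\|_\infty\le\|\mb v_\cS\|_2^2\le1$, then
\[
\Pf\ge\tfrac12\exp\big(-K_0^2\,d/\|\mb v_\cS\|_2^2\big).
\]
\end{theorem}

If $\|\mb v_\cS\|_2$ is comparable to $L$, this matches \eqref{eq:main} for fixed $\eps$.

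\subsection{The recovery threshold}

The condition that $\alpha(\B)<1$ for some $\B$ cannot be relaxed beyond its boundary.

\begin{theorem}\label{thm:threshold}
Let $0<\eps<1$.
\begin{itemize}
\item[(a)] If $\alpha_*\le1-\eps$ and $d\ge C\eps^{-2}\big(1+nL^2\log(e/\eps)\big)$, then $\Pf\le6\exp(-c\eps^2d/L^2)$.
\item[(b)] If $\alpha_*\ge1+\eps$, $d\ge C\eps^{-2}\log(e+sL^2)$, and \eqref{eq:skew} holds, then $1-\Pf\le6\exp(-c\eps^2d/L^2)$.
\end{itemize}
\end{theorem}

\paragraph*{The effect of different measurement matrices}
Let $\alpha_*(\A)$ be the value of $\alpha_*$ for a single matrix $\A$. Optimizing each $\B^{(i)}$ separately gives $\alpha_*^2\le\frac1d\sum_i\alpha_*(\A^{(i)})^2$. The averaging over good and bad matrices that was observed in \cite{HB} for a sufficient condition therefore holds for the true threshold. The exponent does not average in this way: by Theorem \ref{thm:lower}, one matrix among the $d$ can limit it.

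\subsection{Gaussian measurement matrices}

Put
\[
\Lambda=\log(en/m),\qquad \alpha_0^2=\frac{s(n-m)}{(n-s)(m-s)} .
\]
Note that $\alpha_0<1$ if and only if $m>2s-s^2/n$. The same boundary is known for a dense Gaussian matrix acting on block-sparse vectors with long blocks \cite{St09}.

\begin{theorem}\label{thm:gauss}
Let $0<\delta<1/2$, and let the constants depend on $\delta$ and $\rho$. Suppose that
\[
\delta m\le s\le(1-\delta)m,\qquad m\le(1-\delta)n,\qquad \log(nd)\le cm .
\]
Let each $\A^{(i)}$ have i.i.d.\ standard Gaussian entries, with arbitrary dependence across $i$. With probability at least $1-e^{-cm}$, the realized matrices have the following properties.
\begin{itemize}
\item[(a)] If $\alpha_0\le1-\delta$ and $d\ge C\Lambda$, then $\Pf\le\exp(-c\,dm/\Lambda)$.
\item[(b)] If $\alpha_0\ge1+\delta$ and $d\ge C\Lambda$, then $1-\Pf\le\exp(-c\,dm/\Lambda)$.
\item[(c)] If $n\ge Cm$ and the coefficients are standard Gaussian, then $\Pf\ge\exp(-C\,dm/\Lambda)$ for $d\ge2$, and $\Pf=1$ for $d\le c\Lambda$.
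\end{itemize}
\end{theorem}

For these matrices, $\|(\A_\cS^{(i)})^\dagger\mb a_l^{(i)}\|_2^2$ is close to $s/(m-s)$. The bounds \eqref{eq:ER} and \eqref{eq:HB} therefore need $m$ above approximately $2s$ and $d$ at least of order $\log n$, and their exponent is of order $d$. Theorem \ref{thm:gauss} improves all three, in the MMV case as well. For example, when $n/m$ is bounded, a constant number of vectors already gives $\Pf\le e^{-cm}$, whereas the earlier bounds exceed one for large $n$.

\subsection{Skewed coefficients}

For fixed $\eps$, condition \eqref{eq:skew} has the right order.

\begin{proposition}\label{prop:skew}
Let $m=s$, $n=s+1$, and $\A^{(i)}=[\,\mb I\ \ \mb 1/(2\sqrt s)\,]$, where $\mb 1$ is the all-ones vector and $\cS$ indexes the first $s$ columns. Then $\alpha_*=\gamma=L=1/2$. Let the coefficients be i.i.d., equal to $2$ with probability $1/5$ and to $-1/2$ with probability $4/5$. If $d\le\sqrt s/64$, then $\Pf\ge15/16$.
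\end{proposition}

Take $s=d^4$ and $\xi^2=1/2$. The right side of \eqref{eq:HB} then tends to zero as $d\to\infty$, while $\Pf\ge15/16$. So \cite[Th.~1]{HB} does not hold as stated for all zero-mean sub-Gaussian distributions. The reason is that a centered row need not remain centered after division by its norm.

\section{Proofs}\label{sec:proofs}

We use the equivalence of the usual definitions of sub-Gaussianity \cite[Lem.~5.5]{Ver} and the following facts.

\begin{itemize}
\item[(F1)] If $\mb z$ has independent, centered, unit-variance, $\rho$-sub-Gaussian entries and $\mb T$ is a fixed matrix, then $\PR\big[\,|\|\mb T\mb z\|_2-\|\mb T\|_F|>C\|\mb T\|_{2\to2}\,t\,\big]\le2e^{-t^2}$ for $t\ge0$ \cite[Th.~2.1]{RV}.

\item[(F2)] Let $F$ be a seminorm, $\Phi\ge0$ convex and nondecreasing, and $Z_j$ independent integrable random vectors. Let $\varsigma_j$ be independent uniform signs, independent of the $Z_j$. Then
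$\E\Phi(F(\sum(Z_j-\E Z_j)))\le\E\Phi(2F(\sum\varsigma_jZ_j))$.
If the $Z_j$ are centered, then
$\E\Phi(F(\sum\varsigma_jZ_j))\le\E\Phi(2F(\sum Z_j))$.
For fixed vectors $z_j$ and scalars $|\lambda_j|\le\eta$,
$\E\Phi(F(\sum\varsigma_j\lambda_jz_j))\le\E\Phi(\eta F(\sum\varsigma_jz_j))$.
These are the symmetrization and contraction inequalities \cite[Sec.~6.1 and Th.~4.4]{LT}.

\item[(F3)] If $f$ is $1$-Lipschitz, then $\PR[f\ge\E f+t]\le e^{-t^2/2}$ under a standard Gaussian measure. Under a product of uniform measures on unit spheres in $\R^d$, $d\ge2$, the bound is $e^{-(d-1)t^2/2}$ \cite[Secs.~5.1--5.2]{Led}.
\end{itemize}

\subsection{A seminorm that decides recovery}

Let $\mathcal V$ be the space of $\V\in\R^{n\times d}$ with $\mb v^{(i)}\in\ker\A^{(i)}$ for all $i$. For $\Z\in\R^{s\times d}$ define
\[
N(\Z)=\max\{\langle\Z,\V_\cS\rangle:\ \V\in\mathcal V,\ \|\V_\bS\|_{2,1}\le1\}.
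\]
Let $\mathcal U$ be the subdifferential of $\|\cdot\|_{2,1}$ at $\X_\cS$. It consists of the matrices $\U$ with rows $\mb u_j=\mb x_j/\|\mb x_j\|_2$ when $\mb x_j\ne\mb 0$, and $\|\mb u_j\|_2\le1$ otherwise. Part (b) below is the standard optimality condition; compare \cite{BF}.

\begin{lemma}\label{lem:basic}
(a) For $\V\in\mathcal V$, we have $\|\V_\cS\|_F\le L\|\V_\bS\|_{2,1}$ and $\|\V_\bS\|_F\le\kappa\|\V_\bS\|_{2,1}$. In particular, $N(\Z)\le L\|\Z\|_F$.

(b) If $N(\U)<1$ for some $\U\in\mathcal U$, then $\X$ is the unique solution of LOPT. If $N(\U)>1$ for all $\U\in\mathcal U$, then $\X$ is not a solution.
\end{lemma}

\begin{proof}
(a) Apply the definitions of $L$ and $\kappa$ to each column, and use Minkowski's inequality $(\sum_i\|\mb v^{(i)}_\bS\|_1^2)^{1/2}\le\|\V_\bS\|_{2,1}$.

(b) A nonzero $\V\in\mathcal V$ has $\V_\bS\ne\mb0$ by \eqref{eq:ker}, and
\[
\|\X+\V\|_{2,1}-\|\X\|_{2,1}\ge\langle\U,\V_\cS\rangle+\|\V_\bS\|_{2,1}\ge(1-N(\U))\|\V_\bS\|_{2,1}.
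\]
Conversely, if $\X$ is a solution, then some subgradient at $\X$ is orthogonal to $\mathcal V$. Its rows on $\bS$ have norm at most one, so its restriction $\U$ to $\cS$ satisfies $N(\U)\le1$.
\end{proof}

\subsection{The upper tail of the seminorm}

List the entries of an $s\times d$ matrix column by column. Call a random matrix $\M$ \emph{$K$-admissible} if its entries $M_1,\dots,M_{sd}$ are adapted to a filtration $(\mathcal F_k)$ and
\[
\E[M_k|\mathcal F_{k-1}]=0,\qquad \E[M_k^2|\mathcal F_{k-1}]\le1,\qquad \E[e^{tM_k}|\mathcal F_{k-1}]\le e^{Kt^2}\quad(t\in\R).
\]
Keeping the variance bound equal to one is what preserves the threshold.

\begin{lemma}\label{lem:coupling}
There is $K=K(\rho)$ with the following property. If $F$ is $L$-Lipschitz for the Frobenius norm and $\E F(\M)\le a$ for all $K$-admissible $\M$, then $\PR[F(\X_\cS)\ge a+CLt]\le e^{-t^2}$ for $t\ge0$.
\end{lemma}

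\begin{proof}
\emph{One coordinate.} Let $\mu$ be the law of one coefficient. With $g$ an independent standard Gaussian variable,
\[
\E_\mu e^{x^2/(8\rho)}=\E e^{gx/(2\sqrt\rho)}\le\E e^{g^2/4}=\sqrt2 .
\]
Let $\nu=f\mu$ be a probability measure with relative entropy $h=D(\nu\|\mu)=\int\varphi(f)\,d\mu$, where $\varphi(f)=f\log f-f+1\ge(\sqrt f-1)^2$. Put
\[
\mathcal G=\{x:\ f(x)\le e^{2+x^2/(16\rho)}\},\qquad \hat x=x\,1_{\mathcal G}(x).
\]
Outside $\mathcal G$ we have $f\ge1$ and $\varphi(f)\ge f\cdot(1+x^2/(16\rho))$. Hence
\begin{equation}
\E_\nu(x-\hat x)^2\le16\rho h,\qquad \mu(\mathcal G^c)\le h.\label{eq:offG}
\end{equation}
The bound on $f$ inside $\mathcal G$ gives $\E_\nu e^{\hat x^2/(16\rho)}\le1+\sqrt2e^2$ and $\int_{\mathcal G}(x^2+x^4)(\sqrt f+1)^2d\mu\le C$. Writing $f-1=(\sqrt f-1)(\sqrt f+1)$ and applying the Cauchy--Schwarz inequality, we get
\[
\Big|\int_{\mathcal G}x^r(f-1)\,d\mu\Big|\le C\sqrt h,\qquad r=1,2 .
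\]
Moreover, $|\int_{\mathcal G}x\,d\mu|=|\int_{\mathcal G^c}x\,d\mu|\le\sqrt h$ by \eqref{eq:offG}. Therefore $|\E_\nu\hat x|\le C\sqrt h$, and the variance $\sigma^2$ of $\hat x$ under $\nu$ is at most $1+C\sqrt h$. Define
\[
\psi_\nu(x)=\frac{\hat x-\E_\nu\hat x}{\max\{1,\sigma\}} .
\]
Under $\nu$, this variable is centered, has variance at most one, and is $K$-sub-Gaussian for some $K=K(\rho)$. Also $\E_\nu(\hat x-\psi_\nu)^2=(\E_\nu\hat x)^2+(\sigma-1)_+^2\le Ch$. With \eqref{eq:offG}, this gives
\begin{equation}
\E_\nu(x-\psi_\nu(x))^2\le C\,D(\nu\|\mu).\label{eq:onedim}
\end{equation}

\emph{All coordinates.} Let $\zeta_k$ be the entries of $\X_\cS$, with laws $\mu_k$. Suppose that $\mathcal E=\{F(\X_\cS)\ge a+\tau\}$ has positive probability, where $\tau\ge0$, and let $Q=\PR[\,\cdot\,|\mathcal E]$. Let $\nu_k$ be the conditional law under $Q$ of $\zeta_k$ given $\zeta_1,\dots,\zeta_{k-1}$. The matrix with entries $M_k=\psi_{\nu_k}(\zeta_k)$ is $K$-admissible under $Q$. By \eqref{eq:onedim} and the chain rule for relative entropy,
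\[
\E_Q\|\X_\cS-\M\|_F^2\le C\sum_k\E_QD(\nu_k\|\mu_k)=C\log(1/\PR[\mathcal E]).
\]
Thus $a+\tau\le\E_QF(\X_\cS)\le a+L\sqrt{C\log(1/\PR[\mathcal E])}$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $\alpha=\alpha(\B)$ and $\gamma=\gamma(\B)$. There is $C_0=C_0(K)$ such that every $K$-admissible $\M$ satisfies
\[
\E N(\M)\le\alpha\sqrt d+\sqrt{C_0}\,\gamma\big(1+\sqrt{\log(q\kappa^2)}\big).
\]
If $\M$ has i.i.d.\ standard Gaussian entries, one may take $C_0=2$.
\end{lemma}

\begin{proof}
Put $a=\alpha\sqrt d$. For $l\in\bS$, let $\mb g_l\in\R^d$ have entries $g_l^{(i)}=\langle\mb b_l^{(i)},\mb m^{(i)}\rangle$. Condition on the past before column $i$. Then $g_l^{(i)}$ has second moment at most $\|\mb b_l^{(i)}\|_2^2$ and is $K\|\mb b_l^{(i)}\|_2^2$-sub-Gaussian. Since $e^z\le1+z+z^2e^z/2$ for $z\ge0$, there is $C_0=C_0(K)$ such that
\[
\E\big[e^{\lambda(g_l^{(i)})^2}\,\big|\,\text{past}\big]\le\exp\big(\lambda\|\mb b_l^{(i)}\|_2^2+C_0\lambda^2\|\mb b_l^{(i)}\|_2^4\big),\qquad 0\le\lambda\le\frac1{C_0\gamma^2}.
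\]
Put $\sigma^2=C_0\gamma^2$. Iterating over $i$ gives $\E e^{\lambda\|\mb g_l\|_2^2}\le\exp(\lambda a^2+\lambda^2\sigma^2a^2)$. Markov's inequality with $\lambda=\tau/(\sigma^2(a+\tau))$ yields
\begin{equation}
\PR[\|\mb g_l\|_2\ge a+\tau]\le e^{-\tau^2/\sigma^2},\qquad\tau\ge0.\label{eq:rowtail}
\end{equation}
In the Gaussian case, (F3) gives \eqref{eq:rowtail} with $\sigma^2=2\gamma^2$.

Now let $\V\in\mathcal V$ with $\|\V_\bS\|_{2,1}\le1$. By \eqref{eq:ker}, the Cauchy--Schwarz inequality, and Lemma \ref{lem:basic}(a),
\[
\langle\M,\V_\cS\rangle=-\sum_{l\in\bS}\langle\mb g_l,\mb v_l\rangle
\le a+\tau+\kappa\Big(\sum_{l\in\bS}(\|\mb g_l\|_2-a-\tau)_+^2\Big)^{1/2}.
\]
By \eqref{eq:rowtail}, each summand has expectation at most $\int_0^\infty2te^{-(\tau^2+t^2)/\sigma^2}dt=\sigma^2e^{-\tau^2/\sigma^2}$. For $\tau=\sigma\sqrt{\log(q\kappa^2)}$, the last term therefore has expectation at most $\sigma$.
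\end{proof}

\subsection{Normalizing the rows}

\begin{lemma}\label{lem:norm}
Let $F\le L\|\cdot\|_F$ be a seminorm. Suppose that, for some $a\ge0$ and $C_1=C_1(\rho)$,
\begin{equation}
\PR[F(\X_\cS)>a+C_1Lt]\le2e^{-t^2}\qquad\text{for all }t\ge0.\label{eq:tail}
\end{equation}
Let $0<\eta\le1/2$ and $d\ge C\eta^{-2}\log(e+sL^2)$. Suppose also that the model is symmetric or that $d\ge CL\sqrt s/\eta$. Then, for each $t\ge0$, with probability at least $1-4e^{-t^2}$,
\[
|\sqrt d\,F(\U)-F(\X_\cS)|\le4\eta a+\eta\sqrt d+CLt\qquad\text{for all }\U\in\mathcal U .
\]
\end{lemma}

\begin{proof}
For $j\in\cS$, let $r_j=\|\mb x_j\|_2$. Let $\lambda_j$ be the point of $[-\eta,\eta]$ nearest to $\sqrt d/r_j-1$, with $\lambda_j=\eta$ if $r_j=0$. Let $\mb H$ have the independent rows $\lambda_j\mb x_j$, and write
\begin{equation}
\sqrt d\,\U=\X_\cS+(\mb H-\E\mb H)+\E\mb H+\mb R .\label{eq:split}
\end{equation}
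We bound $F$ on the last three terms.

\emph{The remainder.} For every $\U\in\mathcal U$, row $j$ of $\mb R$ has norm at most
\[
(|r_j-\sqrt d|-\eta r_j)_+\le\varrho_j:=2\big(|r_j-\sqrt d|-\eta\sqrt d/2\big)_+ .
\]
To check the inequality, consider $r_j\ge\sqrt d/2$ and $r_j<\sqrt d/2$ separately. By (F1), $\PR[\varrho_j>t]\le2e^{-2c_1(t^2+\eta^2d)}$ for some $c_1=c_1(\rho)>0$. Integration gives $\E e^{c_1\varrho_j^2}\le1+2e^{-2c_1\eta^2d}$. For $\Xi=(\sum_j\varrho_j^2)^{1/2}$, independence and the assumption on $d$ yield
\[
\E e^{c_1\Xi^2}\le\exp\big(2se^{-2c_1\eta^2d}\big)\le e^{2/L^2}.
\]
Hence $L\,\E\Xi\le C$, and $F(\mb R)\le L\Xi\le C(1+Lt)$ with probability at least $1-e^{-t^2}$.

\emph{The centered term.} Let $\Phi(z)=\exp\big((z/(4\eta)-a)_+^2/(2C_1^2L^2)\big)$, which is convex and nondecreasing. Let $\boldsymbol\Sigma$ be a diagonal matrix of independent uniform signs. Apply (F2), using contraction conditionally on $\X$:
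\[
\E\Phi(F(\mb H-\E\mb H))\le\E\Phi(2F(\boldsymbol\Sigma\mb H))\le\E\Phi(2\eta F(\boldsymbol\Sigma\X_\cS))\le\E\Phi(4\eta F(\X_\cS))\le3 .
\]
The last step follows by integrating \eqref{eq:tail}. So $F(\mb H-\E\mb H)\le4\eta(a+\sqrt2C_1Lt)$ with probability at least $1-3e^{-t^2}$.

\emph{The mean.} Let $\U_0\in\mathcal U$ have zero rows wherever $\X_\cS$ does. Taking expectations in \eqref{eq:split} with $\U=\U_0$ gives
\[
F(\E\mb H)\le L\sqrt d\,\|\E\U_0\|_F+L\,\E\Xi .
\]
In a symmetric model, $\E\U_0=\mb0$. In general, an entry of $\U_0$ is $x/\sqrt{x^2+\omega}$, with $0/0=0$, where $\omega$ is the sum of squares of the other entries in the row. By (F1), $\PR[\omega<d/2]\le Ce^{-cd}$. On $\{\omega\ge d/2\}$, the entry differs by at most $|x|^3/(2\omega^{3/2})$ from $x/\sqrt\omega$, which has conditional mean zero given $\omega$. Thus every entry of $\E\U_0$ has modulus at most $Cd^{-3/2}$, and $F(\E\mb H)\le CL\sqrt{s/d}+C$.

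The assumptions on $d$ make the constant terms, together with $CL\sqrt{s/d}$ when it is present, at most $\eta\sqrt d$. Adding the three bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Lemmas \ref{lem:basic}--\ref{lem:mean} and \eqref{eq:dcond}, we have $\PR[N(\X_\cS)>a+CLt]\le e^{-t^2}$ with $a=(1-\eps/2)\sqrt d$. Apply Lemma \ref{lem:norm} with $F=N$ and $\eta=\eps/20$. With probability at least $1-5e^{-t^2}$,
\[
\sqrt d\,N(\U)\le(1-\eps/4)\sqrt d+CLt\qquad\text{for all }\U\in\mathcal U .
\]
For $t=\eps\sqrt d/(8CL)$ this gives $N(\U)<1$, and Lemma \ref{lem:basic}(b) yields \eqref{eq:main}.

For Gaussian coefficients, the rows of $\U$ are independent and uniform on the sphere, and they are independent of the row norms $r_j$. Since $\operatorname{Var}r_j\le1$, the common mean of the $r_j$ is at least $\sqrt{d-1}$. Jensen's inequality, conditionally on $\U$, gives $\E N(\U)\le\E N(\X_\cS)/\sqrt{d-1}$. By (F3),
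\[
\Pf\le\PR[N(\U)\ge1]\le\exp\Big(-\frac{(\sqrt{d-1}-\E N(\X_\cS))_+^2}{2L^2}\Big).
\]
Lemma \ref{lem:mean} with $C_0=2$ now gives \eqref{eq:explicit}. \qed

\subsection{Proof of Proposition \ref{prop:local}}

We use the block decomposition of \cite{CRT}. Given $\mb v\in\ker\A^{(i)}$, split $\bS$ into sets $\cT_1,\cT_2,\dots$ of size $k$, the last possibly smaller, in order of decreasing $|v_l|$. Then $\sum_{j\ge2}\|\mb v_{\cT_j}\|_2\le\|\mb v_\bS\|_1/\sqrt k$. Since $\A^{(i)}\mb v=\mb0$,
\[
\sigma_-\|\mb v_{\cS\cup\cT_1}\|_2\le\sigma_+\sum_{j\ge2}\|\mb v_{\cT_j}\|_2\le\sigma_+\|\mb v_\bS\|_1/\sqrt k .
\]
This bounds $L$. Together with $\|\mb v_{\bS\setminus\cT_1}\|_2\le\|\mb v_\bS\|_1/\sqrt k$, it bounds $\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Almost surely $\mathcal U$ has a single element $\U$. Let $\mathcal E=\{\langle\mb u^{(i)},\mb v_\cS\rangle>1\}$. Taking $\V$ with $i$th column $\mb v$ and all other columns zero shows that $N(\U)>1$ on $\mathcal E$. Hence $\Pf\ge\PR[\mathcal E]$.

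Let $g$ be standard Gaussian, let $\omega$ be an independent $\chi^2_{d-1}$ variable, and put $\phi(x)=x/\sqrt{x^2+\omega}$. For $0\le h\le\sqrt d$, symmetry gives
\begin{equation}
\E\phi(g+h)=\frac12\,\E\int_{-h}^h\frac{\omega\,dt}{((g+t)^2+\omega)^{3/2}}\ge\frac{c_0h}{\sqrt d},\label{eq:shift}
\end{equation}
with $c_0>0$ absolute. Indeed, the probability of $\{|g|\le1,\ d/4\le\omega\le2d\}$ is bounded away from zero for $d\ge2$, and on this event the integrand is at least $(d/4)(6d)^{-3/2}$.

Set $K_0=3/c_0$ and $\mb h=K_0\sqrt d\,\mb v_\cS/\|\mb v_\cS\|_2^2$. By assumption, $\|\mb h\|_\infty\le\sqrt d$. Let $Q$ be the law of $\X_\cS$ with its $i$th column shifted by $\mb h$. Under $Q$, the variable $\langle\mb u^{(i)},\mb v_\cS\rangle$ has mean at least $c_0K_0=3$, by \eqref{eq:shift} and the oddness of $\phi$. Its variance is at most $\|\mb v_\cS\|_2^2\le1$, because the entries of $\mb u^{(i)}$ are independent and lie in $[-1,1]$. Chebyshev's inequality gives $Q[\mathcal E]\ge3/4$. By the Cauchy--Schwarz inequality,
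\[
\tfrac9{16}\le\PR[\mathcal E]\;\E(dQ/d\PR)^2=\PR[\mathcal E]\,e^{\|\mb h\|_2^2}.
\]
Since $\|\mb h\|_2^2=K_0^2d/\|\mb v_\cS\|_2^2$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}\label{sec:pfthr}

For weights $w=(w_l)_{l\in\bS}\ge0$, put $|w|=\sum_lw_l$ and
\[
J(w)=\inf_\B\frac1d\sum_i\sum_{l\in\bS}w_l\|\mb b_l^{(i)}\|_2^2 .
\]
The sum is convex in $\B$ and linear in $w$, and the simplex is compact. The minimax theorem therefore gives $\alpha_*^2=\max_{|w|=1}J(w)$. As $J$ is concave and nonnegative, strictly positive weights approach this maximum. By homogeneity, $J(w)\le|w|\alpha_*^2$.

For strictly positive $w$, define
\[
N_w(\Z)=\max\Big\{\langle\Z,\V_\cS\rangle:\ \V\in\mathcal V,\ \sum_{l\in\bS}\|\mb v_l\|_2^2/w_l\le1\Big\}.
\]
The Cauchy--Schwarz inequality gives $N_w\le\sqrt{|w|}\,N\le\sqrt{|w|}\,L\|\cdot\|_F$. Let $\mb D=\operatorname{diag}(\sqrt{w_l})$, and let $\boldsymbol\Pi_i$ be the orthogonal projector onto $\{\mb D^{-1}\mb v_\bS:\mb v\in\ker\A^{(i)}\}$. Put $\mb T_i=\B^{(i)}\A^{(i)}_\bS\mb D\boldsymbol\Pi_i$. By \eqref{eq:ker}, $\mb T_i$ maps $\mb D^{-1}\mb v_\bS$ to $-\mb v_\cS$ for $\mb v\in\ker\A^{(i)}$. So it does not depend on $\B$, and
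\[
N_w(\Z)^2=\sum_i\|\mb T_i^T\mb z^{(i)}\|_2^2 .
\]
For every $\B$ we have $\|\mb T_i\|_F^2\le\sum_lw_l\|\mb b_l^{(i)}\|_2^2$, and equality can be attained. To see this, note that the matrix with blocks $\mb I$ on $\cS$ and $\mb T_i\mb D^{-1}$ on $\bS$ annihilates $\ker\A^{(i)}$. It therefore equals $\B^{(i)}\A^{(i)}$ for some left inverse $\B^{(i)}$ of $\A_\cS^{(i)}$. Thus $\sum_i\|\mb T_i\|_F^2=dJ(w)$, and (F1) gives
\begin{equation}
\PR\Big[\,\big|N_w(\X_\cS)-\sqrt{dJ(w)}\big|>C\sqrt{|w|}\,Lt\Big]\le2e^{-t^2}.\label{eq:Nw}
\end{equation}

(a) Let $\theta=\eps/2$. Let $\mathcal W$ be the set of $w$ with $|w|\le1+\theta$ whose entries are positive integer multiples of $\theta/q$. Its cardinality is $\binom{\lfloor q(1+\theta)/\theta\rfloor}{q}\le(2e/\theta)^q$. If $\|\V_\bS\|_{2,1}\le1$, then rounding up the row norms gives $w\in\mathcal W$ with $w_l\ge\|\mb v_l\|_2$, and so $\sum_l\|\mb v_l\|_2^2/w_l\le1$. Hence $N\le\max_{w\in\mathcal W}N_w$. On $\mathcal W$ we have $\sqrt{J(w)}\le\sqrt{1+\theta}\,(1-\eps)\le1-3\eps/4$. A union bound in \eqref{eq:Nw} shows that, with probability at least $1-2e^{-t^2}$,
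\[
N(\X_\cS)\le(1-3\eps/4)\sqrt d+CL\big(\sqrt{q\log(4e/\eps)}+t\big).
\]
By the assumption on $d$, \eqref{eq:tail} holds for $F=N$ and $a=(1-\eps/2)\sqrt d$. The other hypotheses of Lemma \ref{lem:norm} hold with $\eta=\eps/20$, because $\log(e+sL^2)$ and $L\sqrt s$ are both at most $1+nL^2$. We conclude as in the proof of Theorem \ref{thm:main}.

(b) Choose strictly positive $w$ with $|w|=1$ and $a:=\sqrt{dJ(w)}\ge(1+\eps/2)\sqrt d$. Apply \eqref{eq:Nw} and Lemma \ref{lem:norm} with $F=N_w$ and $\eta=\eps/40$. With probability at least $1-6e^{-t^2}$, all $\U\in\mathcal U$ satisfy
\[
\sqrt d\,N(\U)\ge\sqrt d\,N_w(\U)\ge(1-4\eta)a-\eta\sqrt d-CLt\ge(1+\eps/4)\sqrt d-CLt .
\]
Take $t=\eps\sqrt d/(8CL)$ and use Lemma \ref{lem:basic}(b). \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

By taking the constant in $\log(nd)\le cm$ small, we may assume that $m$ and $m/\Lambda$ are large.

\emph{The null space constants.} Let $k=\lfloor c_2m/\Lambda\rfloor\ge1$, with $c_2\le\delta/2$ to be chosen. The singular values of an $m\times(s+k)$ standard Gaussian matrix lie within $\sqrt{s+k}+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \cite[Cor.~5.35]{Ver}. For $t=\delta\sqrt m/8$, they then lie in $[\delta\sqrt m/8,\,3\sqrt m]$. The number of sets $\cT\subseteq\bS$ of size $k$ is at most
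\[
(en/k)^k\le\exp\big(c_2m(2+\log(1/c_2))\big).
\]
For $c_2$ small, a union bound over $\cT$ and $i$ and Proposition \ref{prop:local} give, with probability at least $1-e^{-cm}$,
\begin{equation}
L^2,\ \kappa^2\le C\Lambda/m,\qquad\text{and hence}\qquad sL^2\le C\Lambda,\quad\log(eq\kappa^2)\le C\Lambda.\label{eq:Lgauss}
\end{equation}

\emph{The left inverses.} Take $w_l=1$ in Section \ref{sec:pfthr}, and choose $\B$ attaining equality there. The $\mb b_l^{(i)}$ are then the columns of $\mb T_i$. Put $p=n-m$. The null space of $\A^{(i)}$ has the law of the range of an $n\times p$ standard Gaussian matrix $\mb G$. So $\mb T_i$ has the law of $-\mb G_\cS\mb G_\bS^\dagger$, where the subscripts select rows.

Write the polar decomposition $\mb G_\bS=\mb O\mb W^{1/2}$. The factor $\mb O$ is uniform among $q\times p$ matrices with orthonormal columns and is independent of the Wishart matrix $\mb W$. Column $l$ of $\mb G_\bS^\dagger$ is $\mb W^{-1/2}\mb o_l$, where $\mb o_l^T$ is row $l$ of $\mb O$. The variable $\|\mb o_l\|_2^2$ has the $\mathrm{Beta}(p/2,(q-p)/2)$ law. For fixed $\mb o\ne\mb0$, the ratio $\|\mb o\|_2^2/(\mb o^T\mb W^{-1}\mb o)$ is $\chi^2_{q-p+1}$ \cite[Th.~3.2.12]{Mui}. Since $q-p=m-s$ and $\mb G_\cS$ is independent of $\mb G_\bS$, it follows that $\|\mb b_l^{(i)}\|_2^2$ has the law of
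\[
\frac{\chi^2_s}{\chi^2_{m-s+1}}\cdot\frac{\chi^2_{n-m}}{\chi^2_{n-m}+\chi^2_{m-s}},
\]
formed from four independent variables. Each has at least $\delta m$ degrees of freedom. Replacing them by their means gives $\alpha_0^2(m-s)/(m-s+1)$. By (F1) and a union bound, with probability at least $1-e^{-cm}$,
\begin{equation}
(1-\delta/4)\alpha_0\le\|\mb b_l^{(i)}\|_2\le(1+\delta/4)\alpha_0\qquad\text{for all }i\text{ and }l\in\bS.\label{eq:bgauss}
\end{equation}

\emph{Parts (a) and (b).} In case (a), \eqref{eq:bgauss} gives $\alpha(\B)\le\gamma(\B)\le1-\delta/2$. In case (b), it gives $\alpha_*\ge\sqrt{J(\mb1/q)}\ge(1-\delta/4)\alpha_0\ge1+\delta/2$. By \eqref{eq:Lgauss} and $d\ge C\Lambda$, we may apply Theorem \ref{thm:main} and Theorem \ref{thm:threshold}(b), respectively, with $\eps=\delta/2$. The prefactors are absorbed because $dm/\Lambda$ is large.

\emph{Part (c).} We use the $\ell_1$-quotient property \cite{Woj}, \cite[Th.~11.19]{FR}. It states that, for $q\ge2m$ and with probability at least $1-e^{-cm}$, an $m\times q$ standard Gaussian matrix represents every $\mb y\in\R^m$ by a vector of $\ell_1$-norm at most $C\|\mb y\|_2/\sqrt{\log(eq/m)}$. Apply it to each $\A^{(i)}_\bS$, and recall that $\|\A^{(i)}_\cS\|_{2\to2}\le3\sqrt m$. For all $i$ and $\mb z\in\R^s$, we obtain $\mb v\in\ker\A^{(i)}$ with
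\begin{equation}
\mb v_\cS=\mb z,\qquad\|\mb v_\bS\|_1\le\Theta\|\mb z\|_2,\qquad\text{where }\Theta=C\sqrt{m/\Lambda}\ge1.\label{eq:quot}
\end{equation}
Take $\mb z=\mb1/(\Theta\sqrt s)$. Then $\|\mb z\|_2=1/\Theta$ and $\|\mb z\|_2^2/\|\mb z\|_\infty=\sqrt s/\Theta\ge c\sqrt\Lambda$, which exceeds $K_0$ when $n/m$ is large. Theorem \ref{thm:lower} gives $\Pf\ge\frac12\exp(-K_0^2\Theta^2d)\ge\exp(-Cdm/\Lambda)$.

Finally, $\|\U\|_F^2=s$ almost surely, so some column has $\|\mb u^{(i)}\|_2\ge\sqrt{s/d}$. Using \eqref{eq:quot} with $\mb z=\mb u^{(i)}$ gives $N(\U)\ge\sqrt{s/d}/\Theta$. This exceeds one when $d\le c\Lambda$. \qed

\subsection{Proof of Proposition \ref{prop:skew}}

The coefficients are bounded and have mean zero and variance one. Each null space is spanned by $(-\mb1/(2\sqrt s),1)$, so $N(\U)=\|\sum_j\mb u_j\|_2/(2\sqrt s)$. Let $\omega\le4(d-1)$ be the sum of squares of the entries of $\mb x_j$ other than the $i$th. Then
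\[
\E u_j^{(i)}=\frac25\,\E\big[(\omega+4)^{-1/2}-(\omega+\tfrac14)^{-1/2}\big]\le-\frac25\cdot\frac{15}8\,(4d)^{-3/2}=-\frac3{32}\,d^{-3/2}.
\]
Hence $N(\E\U)\ge3\sqrt s/(64d)\ge3$. The rows of $\U$ are independent unit vectors, so $\E N(\U-\E\U)^2\le1/4$. With probability at least $15/16$ we thus have $N(\U-\E\U)<2$, and therefore $N(\U)>1$. Lemma \ref{lem:basic}(b) completes the proof. \qed

\end{document}
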